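# Expected Shortfall Panel Regression with Latent Quantile Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory for expected shortfall (ES) factor models needs the conditional quantile to be free of latent factors, which rules out even the linear factor model for returns. We let the quantile carry $k$ latent factors of arbitrary strength and determine what they cost. For an $N\times T$ panel at tail level $\tau$, put $\nu=\tau\min(N,T)$. We assume bounded parameters, a fixed number of strong ES factors, covariates with idiosyncratic variation, weak dependence in operator norm, a lower bound on the error density, and $\tau\max(N,T)\ge\log\max(N,T)$.

When $k$ lies between twice the number of ES factors and $\nu$, the minimax mean absolute error for the conditional ES has exact order $\nu^{-1/2}+k/\nu$. An estimator can be first-order equivalent to an oracle that knows the quantiles if and only if $k=o(\sqrt\nu)$. For $k$ up to a small multiple of $\nu$, the rate is attained by convex programs that use neither sample splitting nor the value of $k$. For $k\le\nu/\log\max(N,T)$, independence of the observations improves the rate by at most a logarithmic factor.

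## 1 Introduction

Expected shortfall is the mean outcome beyond a quantile, and it is the standard coherent measure of tail risk. It is not the minimizer of any expected loss (Gneiting, 2011), although it can be elicited together with the quantile (Fissler and Ziegel, 2016). ES regression therefore usually has two stages (Barendse, 2020; He, Tan and Zhou, 2023). A quantile regression produces a generated response, which is then fitted by least squares. Neyman orthogonality makes the first-stage error enter quadratically.

Hou, Kong, Wang and Wu (2026a,b) brought this method to large panels by adding latent factors to the ES equation. Their first stage is a unit-by-unit quantile regression on observed covariates. Its orthogonality requires the fitted threshold to be breached with probability $\tau$ *given the factors*. A common shock may therefore deepen losses, but it may not make them more frequent. If a latent market or volatility factor moves the quantile, the generated response has a bias that does not vanish.

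The natural remedy is to fit a quantile factor model first. The distribution theory of Ando and Bai (2020) and Chen, Dolado and Gonzalo (2021) assumes a fixed number of strong factors. Nuclear-norm methods (Belloni et al., 2023; Feng, 2024) give error bounds without factor strength, and inference built on such estimators has used sample splitting (Chernozhukov et al., 2019; Wang, Su and Zhang, 2022). These papers do not treat ES. Here the quantile is a nuisance, and there is no reason for its factors to be few or strong. The question is how much latent structure it can carry before ES inference breaks down.

This paper answers that question under the conditions listed in the abstract, which are stated in full in Section 3. Its contributions are as follows.

- **Oracle expansion.** We construct an estimator whose error equals the oracle's up to a remainder of order $\kappa/\nu$. The effective number of quantile factors $\kappa$ is at most $k+1$, and it can be small when the quantile matrix has full rank. The optimality inequality of the first stage itself controls the orthogonality remainder, so the data need not be split.

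- **Exact minimax rate.** The rate $\nu^{-1/2}+k/\nu$ cannot be improved, whatever the ratio of $N$ to $T$. Oracle equivalence is possible exactly when $k=o(\sqrt\nu)$. Thus no jackknife or higher-order correction can remove the second-order term uniformly over the model.

- **Independent observations.** The term $k/\nu$ survives independence, up to one logarithm. When $N\asymp T$, it survives up to $\log^2k$ even if every density is constant near its quantile.

Several ideas come from earlier work. Moon and Weidner (2018) refine a nuclear-norm estimate by least squares. Armstrong, Weidner and Zeleneev (2022) bound weak-factor bias in mean regression by the duality of nuclear and operator norms, and Zhu (2019) proves lower bounds in that setting. Balakrishnan, Kennedy and Wasserman (2023) show that first-order corrections can be optimal for other functionals. Our lower bounds use the non-convexity of the level sets of ES (Gneiting, 2011), moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011), and the link between cycles and spectral moments (Kong and Valiant, 2017).

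Section 2 describes the model and estimator, Section 3 states the results, and Section 4 concludes. Proofs are in Appendices A–E.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\sigma_j(\cdot)$ for singular values. The average and largest absolute entries of a matrix are $|\cdot|_1$ and $|\cdot|_\infty$, and $\circ$ is the entrywise product. Set
$$n=\min(N,T),\qquad m=\max(N,T),\qquad \nu=\tau n,\qquad \omega=\sqrt{m/\tau},$$
so that $\omega^2=NT/\nu$. Throughout, $0<\tau\le1/2$ and $m\tau\ge\log m$.

## 2 Model Setup and Methodologies

We observe $Y_{it}$ and $X_{it}\in\mathbb R^p$, with $p\ge0$. All probabilities are conditional on the covariates and the latent state, which are treated as nonrandom. Each $Y_{it}$ is integrable and has a continuous distribution. Its $\tau$-quantile and lower-tail ES are
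$$q_{it}=X_{it}^\top\alpha_i+\ell_{it},\qquad \theta_{it}=X_{it}^\top\beta_i+\lambda_i^\top f_t,\qquad \lambda_i,f_t\in\mathbb R^r. \tag{2.1}$$
Intercepts and regressors common to all units are counted among the $r\ge1$ factors. The matrix $L=(\ell_{it})$ need not be related to the loadings $\Lambda$ or factors $F$. The specification of Hou et al. has no unobserved time variation in $\ell_{it}$.

Write $Q=(q_{it})$, $\Theta=(\theta_{it})$ and $X(b)=(X_{it}^\top b_i)$. Let $X^{(j)}$ be the $N\times T$ matrix of covariate $j$, with $X^{(0)}=\mathbf 1\mathbf 1^\top$. The effective number of quantile factors is
$$\kappa=\kappa(L)=1+\sum_j\min\{1,\sigma_j(L)/\omega\}\ \le\ 1+\operatorname{rank}L.$$

Let $\rho_\tau(u)=u\{\tau-1(u<0)\}$ and
$$z(y,q)=q-(q-y)_+/\tau=y-\rho_\tau(y-q)/\tau .$$
The oracle response $Z_{it}=z(Y_{it},q_{it})$ has mean $\theta_{it}$. Missing the quantile by $x$ lowers this mean by $\tau^{-1}\int_0^x\{P(Y_{it}\le q_{it}+u)-\tau\}\,du$. This is the bias caused by omitting $L$.

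### 2.1 Two-Stage Estimation of the ES Factor Model

Let $K\ge2$ be the bound in the assumptions below and $C_0$ a tuning constant. Let $\mathcal W$ be the set of $N\times T$ matrices $(u_i^\top v_t)$ with $\|u_i\|,\|v_t\|\le1$, in any dimension. This is the unit ball of the max-norm. It is convex and has a semidefinite description.

- **Stage 1: Penalized quantile regression.** Over $\max_i\|a_i\|\le K$ and $|A|_\infty\le K$, minimize
$$\tau^{-1}\sum_{i,t}\rho_\tau(Y_{it}-X_{it}^\top a_i-A_{it})+C_0\omega\|A\|_*.$$
Call a solution $(\hat\alpha,\hat L)$. Put $\hat Q=X(\hat\alpha)+\hat L$ and $\hat Z_{it}=z(Y_{it},\hat q_{it})$.

- **Stage 2: ES regression.** Over $\max_i\|b_i\|\le K$ and $A\in K^2\mathcal W$, minimize
$$\tfrac12\|\hat Z-X(b)-A\|^2+C_0\omega\|A\|_*.$$
Call a solution $(\tilde b,\tilde A)$. Let $\tilde U,\tilde V$ hold the leading $\hat r$ left and right singular vectors of $\tilde A$. Then fit $X(b)+a\tilde V^\top+\tilde Ug^\top$ to $\hat Z$ by ordinary least squares over $(b,a,g)$. The fitted matrix is $\hat\Theta$, and the fitted slopes are $\hat\beta_i$.

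### 2.2 Determining the Number of Factors

We take $\hat r$ to be the number of singular values of $\tilde A$ that are at least $\sqrt{NT}/(2K)$. The number of quantile factors is never estimated.

## 3 Theoretical Results

Constants $c,C>0$ depend only on $(K,p,r,C_0)$ and may change between lines. We take $C_0$ larger than a constant depending only on $(K,p)$. Define
$$e_{it}=Y_{it}-q_{it},\qquad \psi_{it}=1-1(e_{it}\le0)/\tau,\qquad \varepsilon_{it}=Z_{it}-\theta_{it},$$
with $\Psi=(\psi_{it})$ and $\mathcal E=(\varepsilon_{it})$.

### 3.1 Non-Asymptotic Theory

**Assumption 3.1 (Bounds and ES Factor Strength).** The quantities $\|X_{it}\|$, $\|\alpha_i\|$, $\|\beta_i\|$, $\|\lambda_i\|$, $\|f_t\|$ and $|\ell_{it}|$ are at most $K$. Also $\Lambda^\top\Lambda/N\succeq I/K$ and $F^\top F/T\succeq I/K$.

**Assumption 3.2 (Identification of Slopes).** Let $X_i=(X_{i1},\dots,X_{iT})^\top$. There is an orthogonal projection $M$ on $\mathbb R^T$ such that, for all $i$ and $1\le j\le p$,
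$$\|F^\top M\|_{\rm op}\le K\omega/\sqrt N,\qquad \|X^{(j)}M\|_{\rm op}\le K\omega,\qquad X_i^\top MX_i/T\succeq I/K .$$

Only the ES factors are required to be strong. Assumption 3.2 is void when $p=0$. It allows covariates with their own factor structure, correlated with $\Lambda$ and $F$; one then takes $M$ to remove all the factors.

**Assumption 3.3 (Weak Dependence).** With probability at least $1-\delta$, for all $0\le j,l\le p$,
$$\|\Psi\circ X^{(j)}\circ X^{(l)}\|_{\rm op}\le K\omega,\qquad \|\mathcal E\circ X^{(j)}\|_{\rm op}\le K\omega .$$

This is the operator-norm condition familiar from mean panels, at the noise scale $\tau^{-1/2}$. For independent cells and large enough $K$, it holds with $\delta=1/m$ if the excess losses $(q_{it}-Y_{it})_+$ are bounded; see (A.2). For independent cells and fixed $\tau$, four moments suffice for any prescribed $\delta$ (Latała, 2005).

**Assumption 3.4 (Density Lower Bound).** One of the following holds.

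(a) The cells can be split into at most $K$ ordered classes. Given the preceding errors of its class, each $e_{it}$ has density at least $\tau/K$ on $[-1/K,1/K]$.

(b) We have $\tau\ge1/K$, and each $e_{it}$ has density at least $\tau/K$ on $[-1/K,1/K]$. Each $e_{it}$ is a function of $\zeta_{it}$, where $\zeta$ is a centered Gaussian array with unit variances whose covariance matrix has largest eigenvalue at most $K$.

Given a marginal density bound, part (a) covers independence and dependency graphs of bounded degree. Part (b) covers Gaussian copulas with serial and cross-sectional correlation. Neither part asks for smoothness or an upper bound on the density. When $\tau\to0$, the data should be normalized so that quantiles are bounded and nearby densities have order $\tau$.

We measure the error of the generated response by
$$\|H\|_{\mathcal W}=\max_{0\le j\le p}\ \sup_{W\in\mathcal W}\langle H,W\circ X^{(j)}\rangle .$$

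**Proposition 3.1.** *Under Assumptions 3.1–3.4, with probability at least $1-\delta-C/m$,*
$$\frac{\|\hat Q-Q\|^2}{NT}+\frac{\|\hat Z-Z\|_{\mathcal W}}{NT}\le C\frac\kappa\nu .$$
*Without Assumption 3.4, the bound on the second term holds with $\kappa$ replaced by $\kappa'=\sqrt\nu\,(1+\|L\|_*/\sqrt{NT})$.*

The bound for the response has the order of the *squared* quantile error, although both stages use the same data.

To define the oracle, let $\Pi$ be the orthogonal projection onto
$$\mathcal T=\{X(b)+aF^\top+\Lambda g^\top\},$$
and let $b_i^\circ$ be the slopes of $\Pi\mathcal E$. They are unique for large $\nu$ by Lemma B.1. The matrix $\Pi\mathcal E$ is the least squares error of someone who knows both $Q$ and $\mathcal T$.

**Theorem 3.1.** *Suppose Assumptions 3.1–3.4 hold and $\kappa\le c\nu$. With probability at least $1-\delta-C/m$, we have $\hat r=r$ and*
$$|\hat\Theta-\Theta-\Pi\mathcal E|_1+\frac1N\sum_i\|\hat\beta_i-\beta_i-b_i^\circ\|\le C\frac\kappa\nu,$$
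$$|\Pi\mathcal E|_1+\frac1N\sum_i\|b_i^\circ\|\le \frac C{\sqrt\nu}.$$
*Without Assumption 3.4, the same statement holds with $\kappa'$ in place of $\kappa$.*

The remainder is $o(\nu^{-1/2})$ when $\kappa=o(\sqrt\nu)$. For example, suppose $\sigma_j(L)\le C\sqrt{NT}\,j^{-a}$ with $a>1$. Then $\kappa=O(\nu^{1/(2a)})$, so $L$ may have full rank. By the last sentence of the theorem, the rate $\nu^{-1/2}$ needs no density condition when $\|L\|_*=O(\sqrt{NT})$.

### 3.2 Asymptotic Normality

Let $d_{\rm K}(V)$ be the Kolmogorov distance between the law of $V$ and $N(0,1)$.

**Theorem 3.2.** *In addition to Assumptions 3.1–3.4 and $\kappa\le c\nu$, suppose the cells are independent, $\tau\operatorname{Var}(\varepsilon_{it})\ge1/K$ and $\tau^2E|\varepsilon_{it}|^3\le K$. For any unit vector $v\in\mathbb R^p$,*
$$\frac1N\sum_i d_{\rm K}\!\left(\frac{v^\top(\hat\beta_i-\beta_i)}{\operatorname{sd}(v^\top b_i^\circ)}\right)\le\delta+C\Big(\frac{\kappa\sqrt{T\tau}}{\nu}\Big)^{1/2}.$$
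*If also $\|\lambda_i\|,\|f_t\|\ge1/K$ for all $i,t$, then*
$$\frac1{NT}\sum_{i,t}d_{\rm K}\!\left(\frac{\hat\theta_{it}-\theta_{it}}{\operatorname{sd}((\Pi\mathcal E)_{it})}\right)\le\delta+C\Big(\frac\kappa{\sqrt\nu}\Big)^{1/2}.$$

When these bounds vanish, the normal approximation holds with the oracle variance for all but a vanishing fraction of units or cells.

### 3.3 Minimax Theory

Fix the covariates. Suppose the conditions on $(X,\Lambda,F)$ in Assumptions 3.1–3.2 are met, with a constant $K_0\ge2$, by some $(\Lambda^*,F^*)$ with $f^*_{t1}\equiv1$. In this subsection $K$ is large in terms of $(K_0,p,r)$, $\nu$ exceeds a constant, and constants may also depend on $K_0$.

Let $\mathcal P(k)$ be the class of models (2.1) that satisfy Assumptions 3.1–3.4 with $\delta=1/m$ and have $\operatorname{rank}L\le k$. Infima below are over all estimators.

**Theorem 3.3.** *Let $2r\le k\le\nu$ and $\epsilon_k=\nu^{-1/2}+k/\nu$.*

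*(i) We have*
$$\inf_{\check\Theta}\sup_{\mathcal P(k)}P\big(|\check\Theta-\Theta|_1\ge c\,\epsilon_k\big)\ge\frac13,\qquad \inf_{\check\Theta}\sup_{\mathcal P(k)}P\big(|\check\Theta-\Theta|_1> C\epsilon_k\big)\le\frac Cm .$$
*The upper bound is attained by $\hat\Theta$ when $k+1\le c\nu$.*

*(ii) Any estimator of a single $\theta_{it}$, or of a single slope $\beta_{i1}$ when $p\ge1$, has error at least $ck/\nu$ with probability at least $1/2$ under some model in $\mathcal P(k)$.*

*(iii) Along any sequence with $\nu\to\infty$, an estimator satisfying*
$$|\check\Theta-\Theta-\Pi\mathcal E|_1=o_P(\nu^{-1/2})\quad\text{uniformly over }\mathcal P(k)$$
*exists if and only if $k=o(\sqrt\nu)$.*

The obstruction is a set of small sector shocks. They can be read either as quantile factors or as weak dependence in the errors. The two readings give ES values that differ by order $k/\nu$ in every cell. By (ii), slopes cannot be estimated uniformly at rate $\sqrt{T\tau}$ once $k\sqrt{T\tau}/\nu\to\infty$. The same quantity appears in Theorem 3.2.

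Assuming independence removes this ambiguity of interpretation, but it leaves the rate almost unchanged.

**Theorem 3.4.** *Let $2r\le k\le\nu/\log m$.*

*(i) Over the models in $\mathcal P(k)$ with independent cells, the lower bound in Theorem 3.3(i) holds with $\epsilon_k$ replaced by*
$$\frac1{\sqrt\nu}+\frac k{\nu\log m}.$$

*(ii) Suppose in addition that every density is constant within distance $1/4$ of its quantile. Then the lower bound holds with $\epsilon_k$ replaced by*
$$\frac1{\sqrt\nu}+\frac{k}{\tau\sqrt{NT}\,\log^2k}.$$

Thus, when $N\asymp T$, even independence together with local smoothness moves the threshold $\sqrt\nu$ by at most a squared logarithm.

## 4 Conclusion

Under the stated assumptions, ES factor analysis does not need a factor-free quantile. It reproduces the oracle when the quantile has $o(\sqrt{\tau\min(N,T)})$ latent factors, however weak they are, and no method does so uniformly beyond that point.

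Several matters remain open. The penalty and constraints use the bound $K$. The normal approximation is proved for independent cells and uses population variances. The exact logarithms under independence are not determined, nor is the rate for unbalanced panels with independent cells and smooth densities. We have not studied the estimator numerically.

## Appendix A: Proof of Proposition 3.1

For $d\in\mathbb R^{N\times p}$ and $A\in\mathbb R^{N\times T}$, let $A^{(0)}=A$. For $j\ge1$, let $A^{(j)}$ have all its columns equal to column $j$ of $d$. Define
$$\Delta=X(d)+A=\sum_{j=0}^pX^{(j)}\circ A^{(j)},\qquad S=\sum_{j=0}^p\|A^{(j)}\|_*,\qquad D=\sqrt T\|d\|.$$
Then $S\le\|A\|_*+\sqrt p\,D$ and $\|\Delta\|\le KS$. For any matrix $B$,
$$|\langle B,\Delta\rangle|\le S\max_j\|B\circ X^{(j)}\|_{\rm op}. \tag{A.1}$$

We use the following consequence of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) and $m\tau\ge\log m$. If $B$ has independent centered entries with $|B_{it}|\le b$ and $EB_{it}^2\le b^2\tau$, then
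$$P\big(\|B\|_{\rm op}>Cb\sqrt{m\tau}\big)\le m^{-4}. \tag{A.2}$$

Knight's (1998) identity reads
$$z(Y_{it},q_{it}+x)-z(Y_{it},q_{it})=\psi_{it}x-R(e_{it},x), \tag{A.3}$$
where
$$R(e,x)=\tau^{-1}\{(x-e)_+1(e>0)+(e-x)_+1(e\le0)\}.$$
The function $R$ is nonnegative, vanishes at $x=0$, and is $\tau^{-1}$-Lipschitz in $x$.

*Proof of the proposition.* Work on the events of Assumption 3.3 and Lemma A.1 below. Take $(d,A)=(\hat\alpha-\alpha,\hat L-L)$ and $\mathcal R=\sum_{i,t}R(e_{it},\Delta_{it})$. The true parameter is feasible in Stage 1, so (A.3) and (A.1) give
$$\mathcal R\le K\omega S+C_0\omega(\|L\|_*-\|L+A\|_*). \tag{A.4}$$
Bound one half of $\mathcal R$ from below by Lemma A.1, and apply Lemma A.2. This yields
$$\mathcal R+\|\Delta\|^2+\omega S\le C\omega^2\kappa. \tag{A.5}$$

Without Assumption 3.4, insert $\|A\|_*\le\|L\|_*+\|\hat L\|_*$ and $D\le2K\sqrt{NT}$ in (A.4). For $C_0\ge2K$, we get
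$$\mathcal R+\omega S\le C\omega(\|L\|_*+\sqrt{NT})=C\omega^2\kappa'.$$

Now let $W=(u_i^\top v_t)\in\mathcal W$. The matrix $W\circ xy^\top$ is the product of two matrices with rows $x_iu_i$ and $y_tv_t$, so its nuclear norm is at most $\|x\|\|y\|$. The singular value decomposition then gives $\|W\circ B\|_*\le\|B\|_*$ for every $B$. Using (A.3), $R\ge0$ and $|W|_\infty\le1$,
$$|\langle\hat Z-Z,W\circ X^{(j)}\rangle|\le\sum_{l=0}^p|\langle\Psi\circ X^{(j)}\circ X^{(l)},W\circ A^{(l)}\rangle|+K\mathcal R\le K\omega S+K\mathcal R .$$
Since $\omega^2=NT/\nu$, both claims follow. ∎

**Lemma A.1.** *Under Assumptions 3.1 and 3.4, the following holds with probability at least $1-C/m$. For all $(d,A)$ with $\max_i\|d_i\|\le2K$ and $|A|_\infty\le2K$,*
$$\sum_{i,t}R(e_{it},\Delta_{it})\ge c\|\Delta\|^2-C\omega S-C\omega^2 .$$
*The constants depend only on $(K,p)$.*

*Proof.* For $|x|\le2K^2+2K$,
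$$\frac\tau K\int_{-1/K}^{1/K}R(u,x)\,du\ge\frac{|x|\min(|x|,1/K)}{2K}\ge cx^2. \tag{A.6}$$

*Case (a).* It suffices to prove the bound for the cells of one class, and then add over classes. We use the splitting construction of Nummelin (1978). Take independent $\eta_{it}\sim\mathrm{Bernoulli}(2\tau/K^2)$ and $U_{it}\sim\mathrm{Unif}[-1/K,1/K]$. Generate the errors in order. Set $e_{it}=U_{it}$ if $\eta_{it}=1$, and otherwise draw $e_{it}$ from the residual conditional law. Assumption 3.4(a) makes this a valid construction of their joint law. Since $R\ge0$,
$$\sum R(e_{it},\Delta_{it})\ge\sum\eta_{it}R(U_{it},\Delta_{it}).$$
The terms on the right are independent. By (A.6), each has mean at least $c\Delta_{it}^2$.

Let
$$G=\sup_{(d,A)}\Big\{\sum\big[E\,\eta_{it}R(U_{it},\Delta_{it})-\eta_{it}R(U_{it},\Delta_{it})\big]-C'\omega S\Big\}\ge0 .$$
We symmetrize with independent signs $\varsigma_{it}$ and apply the contraction inequality with an offset (Meir and Zhang, 2003). That inequality says that, for any function $h$ and 1-Lipschitz $\varphi_j$,
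$$E\sup_x\Big\{h(x)+\sum_j\varsigma_j\varphi_j(x_j)\Big\}\le E\sup_x\Big\{h(x)+\sum_j\varsigma_jx_j\Big\}.$$
We obtain
$$EG\le E\sup_{(d,A)}\{2\tau^{-1}\langle B,\Delta\rangle-C'\omega S\},$$
where $B_{it}=\varsigma_{it}\eta_{it}$ on the class and $B_{it}=0$ elsewhere.

For large $C'$, (A.1) and (A.2) show that the last supremum is zero except with probability $(p+1)m^{-4}$. It is always at most $CNT/\tau\le Cm^3$. Thus $EG\le C/m$, and $G\le1\le\omega^2$ with probability at least $1-C/m$.

*Case (b).* By (A.6), $ER(e_{it},\Delta_{it})\ge c\Delta_{it}^2$. Chen, Dafnis and Paouris (2015, Theorem 1) show that, for such a Gaussian array and all $h_{it}\ge0$,
$$E\prod h_{it}(\zeta_{it})\le\prod\{Eh_{it}(\zeta_{it})^K\}^{1/K}.$$
Together with Hoeffding's lemma, this shows that
$$G(\Delta)=\sum\{ER(e_{it},\Delta_{it})-R(e_{it},\Delta_{it})\}$$
has sub-Gaussian increments with scale $C\|\Delta-\Delta'\|$.

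Talagrand's comparison inequality (Vershynin, 2018, Section 8.6) bounds the supremum of such a process, over a set containing zero, by $C(\text{Gaussian width}+u\cdot\text{radius})$ with probability at least $1-2e^{-u^2}$. On $\{S\le\varrho\}$, the radius is at most $K\varrho$, and the width is at most $C\varrho\sqrt m$ by (A.1). Take $u=\sqrt m$ and a union bound over $\varrho=1,2,4,\dots$, up to $Cm^2$. Then $G\le C\sqrt m\,(S+1)$ for all admissible pairs, with the required probability. ∎

**Lemma A.2.** *Let Assumptions 3.1–3.2 hold and $\max_i\|d_i\|\le2K$. Suppose that, for a matrix $A^0$, constants $c_1,C_1>0$ and numbers $\varrho,h\ge0$,*
$$\varrho+c_1\|\Delta\|^2\le C_1\omega S+C_0\omega(\|A^0\|_*-\|A^0+A\|_*)+h .$$
*If $C_0\ge C_1+c_1+1$, then*
$$\varrho+\|A\|^2+\|\Delta\|^2+\omega S\le C\{\omega^2\kappa(A^0)+h\},$$
*where $C$ may also depend on $c_1$ and $C_1$.*

*Proof.* Assumption 3.2 gives $\|X(d)M\|^2\ge D^2/K$ and $\|X(d)M\|_{\rm op}\le C\omega$. Hence
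$$\|\Delta\|^2\ge\|\Delta M\|^2\ge D^2/K-C\omega\|A\|_*.$$
Since $\|A\|\le\|\Delta\|+KD$, we get $D^2+\|A\|^2\le C_2(\|\Delta\|^2+\omega\|A\|_*)$.

Let $A^0$ have $k$ singular values above $\omega$, and let $t$ be the sum of the others. Then $k+t/\omega=\kappa(A^0)-1$. As in Negahban and Wainwright (2011), write $A=A'+A''$, where $A''$ is $A$ projected off the leading $k$ left and right singular vectors of $A^0$. Then $\|A'\|_*\le\sqrt{2k}\|A\|$, and
$$\|A^0+A\|_*\ge\|A^0\|_*-2t+\|A''\|_*-\|A'\|_*\ge\|A^0\|_*-2t+\|A\|_*-2\sqrt{2k}\|A\|.$$
Substituting both bounds in the hypothesis gives
$$\varrho+\frac{c_1}{C_2}(D^2+\|A\|^2)+\omega\|A\|_*\le C_1\sqrt p\,\omega D+2C_0\omega(\sqrt{2k}\|A\|+t)+h .$$
Young's inequality absorbs the terms linear in $D$ and $\|A\|$, which proves the lemma. ∎

## Appendix B: Proof of Theorem 3.1

Let $H=\hat Z-Z$ and $\epsilon^2=\kappa/\nu$. Without Assumption 3.4, let $\epsilon^2=\kappa'/\nu$. Then $\nu^{-1/2}\le\epsilon$, and $\epsilon$ is small by hypothesis. The argument is deterministic on the event where Assumption 3.3 holds and $\|H\|_{\mathcal W}\le C\epsilon^2NT$.

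*Step 1: the penalized fit.* Take $(d,A)=(\tilde b-\beta,\tilde A-\Lambda F^\top)$. Optimality gives
$$\tfrac12\|\Delta\|^2\le\langle\mathcal E+H,\Delta\rangle+C_0\omega(\|\Lambda F^\top\|_*-\|\tilde A\|_*).$$
By (A.1), $\langle\mathcal E,\Delta\rangle\le K\omega S$. Each $A^{(j)}$ lies in $C\mathcal W$, so $\langle H,\Delta\rangle\le C\|H\|_{\mathcal W}$. Lemma A.2 yields
$$\|\tilde A-\Lambda F^\top\|\le C\epsilon\sqrt{NT}.$$
Since $\sigma_r(\Lambda F^\top)\ge\sqrt{NT}/K$, Weyl's inequality gives $\hat r=r$.

We have $|\tilde A|_\infty\le K^2$ and $\sigma_r(\tilde A)\ge\sqrt{NT}/(2K)$. The rows of $\tilde U$ and $\tilde V$ therefore have norms at most $C/\sqrt N$ and $C/\sqrt T$. It follows that $\tilde\Lambda=\tilde U\tilde U^\top\Lambda$ and $\tilde F=\tilde V\tilde V^\top F$ have bounded rows.

By the Eckart–Young theorem, $\|(\Lambda-\tilde\Lambda)F^\top\|\le2\|\tilde A-\Lambda F^\top\|$, and likewise for $\tilde F$. Hence
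$$\|\tilde\Lambda-\Lambda\|\le C\epsilon\sqrt N,\qquad \|\tilde F-F\|\le C\epsilon\sqrt T. \tag{B.1}$$
In particular, $\tilde\Lambda$ and $\tilde F$ have the same column spaces as $\tilde U$ and $\tilde V$.

*Step 2: the least squares fit.* For $\xi=(b,a,g)$, define a Euclidean norm and an $\ell_1$-type norm by
$$|\xi|^2=T\|b\|^2+T\|a\|^2+N\|g\|^2,\qquad |\xi|_{(1)}=T\sum_i\|(b_i,a_i)\|+N\sum_t\|g_t\|.$$
Then $|\xi|_{(1)}\le\sqrt{2NT}\,|\xi|$. On $\Xi=\{\xi:F^\top g=0\}$, define
$$J\xi=X(b)+aF^\top+\Lambda g^\top,\qquad \tilde J\xi=X(b)+a\tilde F^\top+\tilde\Lambda g^\top .$$
The constraint $F^\top g=0$ changes neither range and does not affect $b$. Indeed, $F^\top F$ and $F^\top\tilde F$ are invertible, so a component of $g$ along $F$, or along $\tilde F$, can be moved into $a$.

By (B.1), $(\tilde J-J)\xi$ has rank at most $2r$ and norm at most $C\epsilon|\xi|$. Lemma B.1 below then shows that both maps have singular values in $[c,C]$. Write $J^+=(J^*J)^{-1}J^*$, and define $\tilde J^+$ likewise.

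Assumption 3.3 and the duality of nuclear and operator norms give $|J^*\mathcal E|\le C\omega$ and $|(\tilde J-J)^*\mathcal E|\le C\epsilon\omega$. Also $\|(\tilde J^*\tilde J)^{-1}-(J^*J)^{-1}\|_{\rm op}\le C\epsilon$. Therefore
$$|J^+\mathcal E|\le C\omega,\qquad |\tilde J^+\mathcal E-J^+\mathcal E|\le C\epsilon\omega\le C\epsilon^2\sqrt{NT}. \tag{B.2}$$
Since $\Pi\mathcal E=JJ^+\mathcal E$, the first inequality proves the second display of the theorem.

Let $\Upsilon=(\Lambda-\tilde\Lambda)(F-\tilde F)^\top$, so that $\|\Upsilon\|\le C\epsilon^2\sqrt{NT}$. Then
$$\Theta-\Upsilon=X(\beta)+\Lambda\tilde F^\top+\tilde\Lambda(F-\tilde F)^\top$$
lies in the range of $\tilde J$ and has slopes $\beta$. Put $\hat\xi=\tilde J^+(\mathcal E+H+\Upsilon)$. Its $b$-component is $\hat\beta-\beta$, and $\hat\Theta-\Theta=\tilde J\hat\xi-\Upsilon$. By (B.2) and Lemma B.2 below,
$$|\hat\xi-J^+\mathcal E|_{(1)}\le C\epsilon^2NT .$$
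This proves the claim for the slopes. Finally,
$$\hat\Theta-\Theta-\Pi\mathcal E=\tilde J(\hat\xi-J^+\mathcal E)+(\tilde J-J)J^+\mathcal E-\Upsilon .$$
Since $|\tilde J\xi|_1\le C|\xi|_{(1)}/(NT)$, each of the three terms has $|\cdot|_1$-norm at most $C\epsilon^2$. ∎

**Lemma B.1.** *Under Assumptions 3.1–3.2 and for $\nu$ large, $c|\xi|\le\|J\xi\|\le C|\xi|$ on $\Xi$. Consequently $|A|_\infty\le C\|A\|/\sqrt n$ for all $A\in\mathcal T$.*

*Proof.* The upper bound is immediate. Assumption 3.2 gives $\|aF^\top M\|\le C\nu^{-1/2}|\xi|$ and
$$|\langle X(b)M,\Lambda g^\top\rangle|\le C\omega\|b\|\|g\|\le C\nu^{-1/2}|\xi|^2.$$
Expanding $\|X(b)M+\Lambda g^\top M\|^2$ therefore yields
$$T\|b\|^2\le C\|J\xi\|^2+C\nu^{-1/2}|\xi|^2.$$
On $\Xi$, the matrices $aF^\top$ and $\Lambda g^\top$ are orthogonal. Hence
$$T\|a\|^2+N\|g\|^2\le C\|aF^\top+\Lambda g^\top\|^2\le C\|J\xi\|^2+CT\|b\|^2.$$
Adding the two bounds proves the lower bound. The last claim follows from $|(J\xi)_{it}|\le C|\xi|/\sqrt n$. ∎

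**Lemma B.2.** *In the setting of Step 2, $|\tilde J^+H|_{(1)}\le C\|H\|_{\mathcal W}$.*

*Proof.* By duality, $|\tilde J^+H|_{(1)}=\langle s,\tilde J^+H\rangle$ for some $s=(s^b,s^a,s^g)$ with $\|(s_i^b,s_i^a)\|\le1$ and $\|s_t^g\|\le1$. Let $\phi=(b,a,g)\in\Xi$ solve
$$\langle\tilde J\phi,\tilde J\xi\rangle=\langle s,\xi\rangle\quad\text{for all }\xi\in\Xi. \tag{B.3}$$
Then $|\phi|\le C\sqrt{NT}$ and $|\tilde J^+H|_{(1)}=\langle\tilde J\phi,H\rangle$. It suffices to show that $b$, $a$ and $g$ have bounded rows. In that case $\tilde J\phi$ is a sum of a bounded number of matrices $W\circ X^{(j)}$ with $W\in C\mathcal W$.

In (B.3), let $\xi$ keep only $\phi_i=(b_i,a_i)$ and be zero elsewhere. Since $\|g\|\le C\sqrt T$,
$$cT\|\phi_i\|^2\le\|\tilde J\xi\|^2\le T\|\phi_i\|+C\|g\|\,\|\tilde J\xi\|\le CT\|\phi_i\|.$$
Thus $\|\phi_i\|\le C$.

Next take $\xi=(0,0,h)$ with $F^\top h=0$. This shows that
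$$N^{-1}(\tilde J\phi)^\top\tilde\Lambda-s^g=F\Gamma$$
for an $r\times r$ matrix $\Gamma$. The left side has norm at most $C\sqrt T$, so $\|\Gamma\|\le C$. Row $t$ of the identity now shows that $N^{-1}\tilde\Lambda^\top\tilde\Lambda g_t$ is bounded. Hence so is $g_t$. ∎

## Appendix C: Proof of Theorem 3.2

Each oracle error in the theorem equals $\langle w,\mathcal E\rangle$, where the nonrandom $w\in\mathcal T$ represents the corresponding linear functional on $\mathcal T$. By Lemma B.1, $|w|_\infty\le C\|w\|/\sqrt n$. The Berry–Esseen theorem bounds the Kolmogorov distance of the standardized oracle error by
$$C\tau^{-1/2}|w|_\infty/\|w\|\le C\nu^{-1/2}.$$
Its standard deviation is at least $c\|w\|/\sqrt\tau$.

For $v^\top b_i^\circ$, evaluate the functional at $X(b)$ with $b_i=v$ and all other rows zero. This gives $\|w\|\ge c/\sqrt T$. For $(\Pi\mathcal E)_{it}$, evaluate it at $aF^\top$ with only $a_i=f_t$ nonzero, and at $\Lambda g^\top$ with only $g_t=\lambda_i$ nonzero. This gives $\|w\|\ge c/\sqrt n$.

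Let $\varrho=\kappa\sqrt{T\tau}/\nu$ in the first case and $\varrho=\kappa/\sqrt\nu$ in the second. On the event of Theorem 3.1, the standardized remainders have average absolute value at most $C\varrho$. So the fraction that exceed $\sqrt\varrho$ is at most $C\sqrt\varrho$. The average Kolmogorov distance is therefore at most $\delta+C(m^{-1}+\nu^{-1/2}+\sqrt\varrho)$. Since $\varrho\ge\nu^{-1/2}$, the theorem follows. ∎

## Appendix D: Proof of Theorem 3.3

The upper bound in (i) and sufficiency in (iii) follow from Theorem 3.1. If $k+1>c\nu$, the zero estimator attains the upper bound. Below, $k'=k-r\ge k/2$, and $c_0$ is a small constant.

*Step 1: a family of densities.* Take $\phi\in[1/4,1/2]$, $|s|\le1/4$ and $|\mu|\le1/16$, and put $h=s^2-\mu$. Let $\mathsf p_{s,\mu}$ be supported on four unit intervals, with the following constant values.

| Center | Density |
|---|---|
| $-3$ | $\tau\{1/4+\phi(3/16+s/2+h/4)\}$ |
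| $-1$ | $\tau\{3/4-\phi(11/16+3s/2+h/4)\}$ |
| $0$ | $\tau\phi$ |
| $1$ | $1-\tau(1+\phi/2-\phi s)$ |

The values sum to one. The first three are at least $\tau/5$, and the last is at least $5/16$. Thus, for functions $\mathsf a,\mathsf b$ that do not depend on $(s,\mu)$,
$$\mathsf p_{s,\mu}=\mathsf p_{0,0}+s\,\mathsf a+(s^2-\mu)\,\mathsf b,\qquad \int\mathsf a=\int\mathsf b=0,\qquad\int\frac{\mathsf a^2+\mathsf b^2}{\mathsf p_{s,\mu}}\le C\tau. \tag{D.1}$$

If $y\sim\mathsf p_{s,\mu}$, its distribution function on $[-1/2,1/2]$ is $x\mapsto\tau\{1+\phi(x-s)\}$, and $E(-y)_+=\tau(3/2+\phi h/2)$. Hence its quantile is $s$, and its ES is
$$s-E(s-y)_+/\tau=-3/2+\phi\mu/2 .$$

All our models have the form $Y_{it}=\lambda_i^{*\top}f_t^*+3/2+y_{it}$. If $y_{it}$ has parameters $(\phi_{it},s_{it},\mu_{it})$, we take $\alpha=0$ and obtain
$$\ell_{it}=\lambda_i^{*\top}f_t^*+3/2+s_{it},\qquad \theta_{it}=\lambda_i^{*\top}f_t^*+\phi_{it}\mu_{it}/2. \tag{D.2}$$
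Since $f^*_{t1}\equiv1$, we have $\operatorname{rank}L\le r+\operatorname{rank}(s_{it})$. For independent $y_{it}$, Assumption 3.4(a) is immediate, and Assumption 3.3 follows from (A.2).

*Step 2: the term $k/\nu$.* Suppose $N\le T$; otherwise exchange rows and columns in the construction of $(s_{it})$. Divide the units into $k'$ groups of size at most $2N/k'$, and let $g(i)$ be the group of unit $i$. For signs $v=(v_{gt})$, set
$$\mu=c_0k'/\nu,\qquad s_{it}=\sqrt\mu\,v_{g(i),t},\qquad \phi_{it}=\frac38+\frac{X_{it1}}{8K_0},$$
with $X_{it1}=0$ if $p=0$. Let $P_v$ be the model with independent $y_{it}\sim\mathsf p_{s_{it},\mu}$.

By (D.2), its ES is obtained from $\Lambda^*F^{*\top}$ by adding $3\mu/16$ to each $\lambda_{i1}$ and setting $\beta_{i1}=\mu/(16K_0)$. For small $c_0$, every $P_v$ belongs to $\mathcal P(k)$, and all have the same $\Theta$.

Let $\bar P$ be the average of the $P_v$ over uniform signs. Here $h=0$, so (D.1) shows that each $y_{it}$ has marginal density $\mathsf p_{0,0}$. Under $\bar P$, therefore, $\Theta=\Lambda^*F^{*\top}$, $\beta=0$ and $\operatorname{rank}L\le r$.

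We check that $\bar P\in\mathcal P(k)$. Given any other cells, the density of $y_{it}$ is a mixture of densities that are at least $\tau/4$ on $[-1/2,1/2]$. This gives Assumption 3.4(a). Given $v$, the cells are independent, and the errors defined under $\bar P$ satisfy
$$E(\psi_{it}\mid v)=\phi_{it}s_{it},\qquad E(\varepsilon_{it}\mid v)=0.$$
The conditionally centered parts obey (A.2). It remains to bound the operator norm of $B\circ(s_{it})$ for a fixed matrix $B$ with bounded entries. For unit vectors $x,x'$, the sum $\sum x_iB_{it}s_{it}x'_t$ is sub-Gaussian with variance proxy
$$\mu\sum_{g,t}x_t'^2\Big(\sum_{i:\,g(i)=g}x_iB_{it}\Big)^2\le C\mu N/k'\le C/\tau .$$
A union bound over $1/4$-nets of the two spheres gives $\|B\circ(s_{it})\|_{\rm op}\le C\omega$ with probability at least $1-e^{-m}$. Assumption 3.3 follows.

Every $\theta_{it}$ differs by at least $\mu/8$ between $\bar P$ and the $P_v$, and every $\beta_{i1}$ differs by $\mu/(16K_0)$. Yet any event has the same probability under $\bar P$ as on average under $P_v$. An estimator must therefore miss by half the gap, with probability at least $1/2$, under one of these models. This proves (ii) and the term $k/\nu$ in (i).

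*Step 3: necessity in (iii).* In these models $\mathbf 1\mathbf 1^\top\in\mathcal T$, so $\Pi\mathcal E$ and $\mathcal E$ have the same grand mean. That mean has variance at most $C/(m\nu)$ under $\bar P$ and under each $P_v$. The grand mean of an oracle-equivalent estimator would thus lie, under $\bar P$, within $o_P(\nu^{-1/2})$ of two numbers that differ by at least $\mu/8$. This forces $k=o(\sqrt\nu)$.

*Step 4: the term $\nu^{-1/2}$.* Use independent cells with $s_{it}=0$ and $\phi_{it}=1/2$. For $x\in\{0,1\}^m$, set
$$\mu_{it}=c_0\nu^{-1/2}x_t\lambda^*_{i1}\ \text{ if }N\le T,\qquad \mu_{it}=c_0\nu^{-1/2}x_i\ \text{ if }T<N.$$
This perturbs one column of $F^*$ or $\Lambda^*$ by $O(\nu^{-1/2})$ per entry. The models remain in $\mathcal P(k)$, because $\omega/\sqrt N=\sqrt{T/\nu}$.

Changing one bit changes $n$ cells. By (D.1), the Kullback–Leibler divergence is at most $Cn\tau c_0^2/\nu=Cc_0^2$, so the total variation distance is at most $1/10$. The corresponding row or column of $\Theta$ changes by at least $cn\nu^{-1/2}$ in $\ell_1$ norm, since $\sum_i|\lambda_{i1}^*|\ge N/K_0^2$.

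Decode each bit from $\check\Theta$ by the nearer of its two candidates. Under uniform $x$, the expected fraction of wrong bits is at least $0.45$. This fraction is therefore at least $0.1$ with probability more than $1/3$. On that event $|\check\Theta-\Theta|_1\ge c\nu^{-1/2}$. Taking the larger of the bounds from Steps 2 and 4 completes (i). ∎

## Appendix E: Proof of Theorem 3.4

The models in Step 4 of Appendix D belong to both subclasses. They give the term $\nu^{-1/2}$, which dominates when $k$ is bounded. We may therefore assume that $k$ is large. We use (D.1)–(D.2) with $\phi=1/2$.

*Proof of (i).* Let $D=\lceil\log_2m\rceil$. Choose $\eta$ such that $1/(2\eta)$ is an integer and
$$\frac{c_0k'}{4\nu D}\le\eta^2\le\frac{c_0k'}{\nu D}.$$
Since $k\le\nu/\log m$, the number $\varrho=4D\eta$ is at most $1/4$ for small $c_0$.

Add $(\tau/4)\cos(\pi y/\eta)$ to $\mathsf p_{s,0}(y)$ on $[-1/2,1/2]$. The density there stays at least $\tau/4$, and (D.1) remains valid. The distribution function there changes by $\tau\eta\sin(\pi y/\eta)/(4\pi)$. For $s\in\eta\mathbb Z$, the quantile is therefore still $s$, and the ES changes by
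$$\frac{\eta^2}{4\pi^2}\Big\{\cos\frac{\pi s}\eta-\cos\frac\pi{2\eta}\Big\}.$$
Thus the ES depends only on the parity of $s/\eta$, and its two values differ by $\eta^2/(2\pi^2)$.

Use the $k'm$ blocks of Step 2 in Appendix D, each consisting of one group at one date, or the transposed blocks if $T<N$. Each block has at most $2n/k'$ cells. Give each block an independent value $s=\eta(B-D)$. Here $B\sim\mathrm{Bin}(2D,1/2)$ is conditioned to be even under one hypothesis and odd under the other. Every resulting model lies in $\mathcal P(k)$ and has independent cells. The two laws of $s$ have the same moments below order $2D$, because $\sum_j(-1)^j\binom{2D}{j}j^l=0$ for $l<2D$.

The likelihood ratio of a block, relative to $s=0$, is a polynomial $\sum_ls^l\mathcal L_l$. For complex $|s|=\varrho$, (D.1) bounds its squared $L^2$ norm by
$$(1+C\tau\varrho^2)^{2n/k'}\le e^{Cc_0D}\le4^D.$$
Cauchy's estimate gives $\|\mathcal L_l\|_{L^2}\le2^D\varrho^{-l}$. Since $|s|\le\varrho/4$ under both priors, the two block mixtures are within total variation distance
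$$2^D\sum_{l\ge2D}4^{-l}\le2m^{-3}.$$
The two panel mixtures are therefore within $2/m$. Their ES matrices differ by at least $ck/(\nu\log m)$ in every cell, which proves (i).

*Proof of (ii).* Let $D=\lceil\log_2(20k')\rceil$. By Markov's inequality for derivatives, a polynomial of degree at most $D$ with linear coefficient one has supremum norm at least $1/(2D^2)$ on $[0,1]$. The Hahn–Banach and Riesz theorems then give probability measures $\pi_0,\pi_1$ on $[0,1]$ with equal moments of orders $2,\dots,D$ and with means at least $D^{-2}$ apart.

Put $\gamma=c_0/(\tau\sqrt{NT})$. Under hypothesis $j$, draw independent $x_l\sim\pi_j$ and independent signs $u_{li},v_{lt}$, and set
$$s_{it}=\sum_{l=1}^{k'}\sqrt{\gamma x_l}\,u_{li}v_{lt},\qquad \mu=\gamma\sum_{l=1}^{k'}x_l .$$
Given these variables, let the $y_{it}\sim\mathsf p_{s_{it},\mu}$ be independent. If $\max|s_{it}|>1/4$, use $\mathsf p_{0,0}$ in every cell instead.

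We have $\mu\le k'\gamma\le c_0/\log m$. By Hoeffding's inequality, $\max|s_{it}|\le1/8$ except with probability $2m^{-3}$, and the same holds with any one summand removed. Outside the exceptional event the model lies in the required subclass, and $\theta_{it}=\lambda_i^{*\top}f_t^*+\mu/4$.

To compare the two mixtures, change the law of one $x_l$ at a time. Condition on the other summands, denote their totals by $s_{it}^-$ and $\mu^-$, and assume $\max|s^-_{it}|\le1/8$. Drop the index $l$. Since $(u_iv_t)^2=1$, the term $\gamma x$ cancels from $s_{it}^2-\mu$. Thus (D.1) gives the exact identity
$$\frac{\mathsf p_{s_{it},\mu}}{\mathsf p_{s^-_{it},\mu^-}}=1+\sqrt{\gamma x}\,u_iv_t\,\chi_{it},\qquad \chi_{it}=\frac{\mathsf a+2s^-_{it}\mathsf b}{\mathsf p_{s^-_{it},\mu^-}} .$$
Under the product of the denominators, the $\chi_{it}(y_{it})$ are independent and centered, with variance at most $C_3\tau$.

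Call a set $G$ of cells *even* if it meets every row and column an even number of times. Averaging over $(x,u,v)$ gives the likelihood ratio
$$\mathcal L_j=\sum_{G\text{ even}}\gamma^{|G|/2}\Big(\int x^{|G|/2}\,d\pi_j\Big)\prod_{(i,t)\in G}\chi_{it}.$$
An even set has even size, and that size cannot be two. Thus the first moment of $\pi_j$ never appears, and all terms with $|G|\le2D$ cancel from $\mathcal L_0-\mathcal L_1$.

Put $\epsilon=2C_3\tau\gamma$, so that $\epsilon^2NT\le1/4$ for small $c_0$. By orthogonality of the products,
$$\begin{aligned}
\|\mathcal L_0-\mathcal L_1\|_{L^2}^2&\le4^{-D}\sum_{G\text{ even}}\epsilon^{|G|}=4^{-D}E\prod_{i,t}(1+\epsilon u_iv_t)\\
&\le4^{-D}E\exp\Big(\epsilon\sum_iu_i\sum_tv_t\Big)\le4^{-D}(1-\epsilon^2NT)^{-1/2}\le2\cdot4^{-D}.
\end{aligned}$$
Summing over the $k'$ replacements, the two mixtures are within total variation distance $k'(2^{-D}+2m^{-3})\le1/10$.

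The two prior means of $\mu$ differ by at least $\gamma k'/D^2$. By Chebyshev's inequality, $\mu$ lies within $\gamma k'/(4D^2)$ of its mean except with probability $4D^4/k'$. For large $k$, this exception and the one for $\max|s_{it}|$ have total probability at most $1/10$.

Suppose an estimator had $|\check\Theta-\Theta|_1<\gamma k'/(16D^2)$ with probability at least $2/3$ throughout the subclass. Its grand mean would determine $\mu$ to within $\gamma k'/(4D^2)$. This would give a test between the mixtures whose error probabilities sum to at most $2(1/3+1/10)<9/10$, contradicting the total variation bound. Since $\gamma k'/D^2\ge ck/(\tau\sqrt{NT}\log^2k)$, part (ii) follows. ∎

## References

Ando, T. and Bai, J. (2020). Quantile co-movement in financial markets. *J. Amer. Statist. Assoc.* 115.

Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

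Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.

Belloni, A., Chen, M., Madrid Padilla, O. H. and Wang, Z. (2023). High-dimensional latent panel quantile regression with an application to asset pricing. *Ann. Statist.* 51.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Chen, L., Dolado, J. J. and Gonzalo, J. (2021). Quantile factor models. *Econometrica* 89.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.

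Chernozhukov, V., Hansen, C., Liao, Y. and Zhu, Y. (2019). Inference for heterogeneous effects using low-rank estimation of factor slopes. arXiv:1812.08089.

Feng, J. (2024). Nuclear norm regularized quantile regression with interactive fixed effects. *Econometric Theory* 40.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* 44.

Gneiting, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* 106.

He, X., Tan, K. M. and Zhou, W.-X. (2023). Robust estimation and inference for expected shortfall regression with many regressors. *J. R. Stat. Soc. B* 85.

Hou, Y., Kong, X., Wang, Y. and Wu, B. (2026a). Expected shortfall panel regression. arXiv:2604.12458.

Hou, Y., Kong, X., Wang, Y. and Wu, B. (2026b). Expected shortfall factor models: common tail losses and expected returns. arXiv:2609.10587.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26.

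Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.

Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* 4.

Moon, H. R. and Weidner, M. (2018). Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987.

Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Statist.* 39.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

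Wang, Y., Su, L. and Zhang, Y. (2022). Low-rank panel quantile regression: estimation and inference. arXiv:2210.11062.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
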